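# Sharp angle bounds for $\mathcal H_2$-norm transmission switching in lossless power grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** With the power flow frozen, switching on lines never worsens the $\mathcal H_2$ synchronization metric of Han and Hill. This paper determines how much harm it can do once the power flow is recomputed. We consider lossless grids with constant voltages, fixed injections and, for the $\mathcal H_2$ results, a uniform disturbance-to-damping ratio. Let the line angles before switching be at most $\gamma<\pi/2$ in magnitude, and let the magnitudes of the angles across the open lines sum to $\Phi$. If $2\gamma+\Phi<\pi$, a stable equilibrium persists for all susceptances, and the squared $\mathcal H_2$ norm grows by a factor of at most $\cos\gamma/\cos(\gamma+\Phi/2)$. The threshold and the factor are both best possible. A cycle-wise version gives, for every graph, the exact angle below which reinforcing $k$ lines always leaves a stable equilibrium. For one line it is $60^\circ$ in every graph with a cycle of length at least four.

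## 1. Introduction

As inverters replace synchronous machines, network topology becomes an attractive means of supporting synchronism. Han and Hill (2020) measured synchronization performance by the $\mathcal H_2$ norm of a structure-preserving model. Under a uniform disturbance-to-damping ratio, they found a closed form and showed that it decreases with every line susceptance. Their derivative is taken at fixed equilibrium angles, whereas their algorithm recomputes the power flow after each closure. What can the angles measured before switching guarantee about the norm afterwards?

It is known that the moving equilibrium matters. Witthaut and Timme (2012) showed that adding or reinforcing a line can destroy synchronism, a form of Braess's paradox. Schäfer et al. (2022) explained the associated overloads through cycle flows. Coletta and Jacquod (2016) and Arches et al. (2026) computed the first-order effect of a weak new line on the spectral gap and on the critical coupling, respectively. Wang et al. (2021) proved that angle variances decrease at fixed flows, and noted that redistributed flows may reverse this. General existence conditions for a synchronous state (Dörfler et al., 2013; Jafarpour and Bullo, 2019; Bačić et al., 2026) can be applied to the switched grid, but they use its susceptances and certify line angles below $90^\circ$.

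The guarantees below use only topology and angles. They cover lines of any strength, including cases in which switching drives a line beyond $90^\circ$. The contributions are threefold:

- We give a cycle condition under which a stable equilibrium persists, with a matrix bound on its Jacobian (Theorem 1). Apart from the case of equality, the condition is necessary for a guarantee over all susceptances, provided the angles across the open lines sum to less than $\pi$ on each cycle (Theorem 2).
- We determine the exact worst-case growth of the $\mathcal H_2$ metric (Theorem 3) and the critical angle of every graph under reinforcement (Theorem 4).
- We give an angle condition under which the true sensitivity remains negative. Its constant is asymptotically sharp for energy weights, where the admissible angles shrink like $\sqrt{2/n}$ for $n$ buses (Proposition 1).

## 2. Dynamic Models

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected grid with $n$ buses. Parallel lines are allowed. The constant voltage magnitudes are absorbed into the susceptances $b_l>0$. We use the structure-preserving model (Bergen and Hill, 1981)

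$$m_i\ddot\theta_i+d_i\dot\theta_i=p_i-\sum_{l=(i,j)}b_l\sin(\theta_i-\theta_j).\tag{1}$$

Here $d_i>0$, $m_i>0$ at generator and inverter buses $\mathcal V_{\rm SF}$, and $m_i=0$ at load buses $\mathcal V_{\rm L}$. As in the state-space model of Han and Hill, one bus of $\mathcal V_{\rm SF}$ is a fixed reference. For an oriented line $l=(i,j)$, the vector $a_l\in\mathbb R^{n-1}$ is defined by $a_l^Tx=x_i-x_j$, with the reference entry of $x$ taken as zero.

**Assumption 1.** Before switching there is an equilibrium $\theta^0$ whose *line angles* $\delta_l\equiv\theta_i^0-\theta_j^0\pmod{2\pi}$, $l\in\mathcal E$, lie in $(-\pi/2,\pi/2)$.

A set $\mathcal E_{\rm on}$ of new lines is switched on, with $p$ unchanged, giving a graph $\mathcal G^+$. The *standing angle* of $f=(i,j)\in\mathcal E_{\rm on}$ is a representative $\varphi_f\in[-\pi,\pi]$ of $\theta^0_i-\theta^0_j$. We put $\delta_l=0$ on new lines and $\varphi_l=0$ on old lines. All angles change sign when a line is reversed. Whenever we vary the susceptances with $\theta^0$ given, $p$ is the injection vector that makes $\theta^0$ an equilibrium of $\mathcal G$.

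Write the angles after switching as $\theta^0+u$, with $u\in\mathbb R^{n-1}$, and define

$$z_l=\varphi_l+a_l^Tu,\qquad \alpha_l=\delta_l+z_l,\qquad g_l=b_l(\sin\alpha_l-\sin\delta_l).$$

Thus $\alpha_l$ is the new angle across $l$ and $g_l$ is the change of its flow. The point $u$ is an equilibrium exactly when $g$ is a circulation, that is, $\sum_lg_la_l=0$.

For an oriented simple cycle $C$ of $\mathcal G^+$, with its lines oriented along it,

$$\sum_{l\in C}z_l=\Phi_C:=\sum_{l\in C}\varphi_l.\tag{2}$$

Two parallel lines count as a cycle. We use the flow decomposition theorem (Ahuja et al., 1993): when lines are oriented so that a circulation is nonnegative, it is a positive combination of unit flows around directed simple cycles.

Linearizing (1) at an equilibrium gives the state matrix

$$A=\begin{bmatrix}-T_{\rm L}D_{\rm L}^{-1}T_{\rm L}^TL&T_{\rm SF}\\-M^{-1}T_{\rm SF}^TL&-M^{-1}D_{\rm SF}\end{bmatrix}.$$

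Here $T_{\rm L}$ and $T_{\rm SF}$ select the non-reference buses of each type, $M$ and $D$ collect inertia and damping, and $L$ is the reduced power-flow Jacobian. We compare three matrices:

$$L^0=\sum_{l\in\mathcal E}b_l\cos\delta_l\,a_la_l^T,\qquad \widehat L=\sum_{l\in\mathcal E\cup\mathcal E_{\rm on}}b_l\cos\delta_l\,a_la_l^T,\qquad L^+=\sum_{l\in\mathcal E\cup\mathcal E_{\rm on}}b_l\cos\alpha_l\,a_la_l^T.$$

The matrices $L^0$ and $L^+$ are the Jacobians before and after switching. The *frozen-flow prediction* $\widehat L\succeq L^0\succ0$ keeps the old weights and adds the new lines at full susceptance.

An equilibrium is *stable* if $A$ is Hurwitz, which is equivalent to $L\succ0$. Indeed, the eigenvalues of $A$ are the $s$ for which $s^2M+sD+L$ is singular, with $M$ padded by zeros. If $L\succ0$, taking the quadratic form at a null vector gives $\operatorname{Re}s<0$. Otherwise the smallest eigenvalue of this matrix vanishes at some real $s\ge0$.

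## 3. Synchronization performance metrics

Each non-reference bus is disturbed by independent white noise of intensity $\Lambda_i$. The squared $\mathcal H_2$ norm is the stationary mean of $\Delta\theta^TQ\Delta\theta+\Delta\omega^TW_2\Delta\omega$. Here $Q=\sum_lW_{1,l}a_la_l^T\succ0$ weights the angle differences and $W_2\succeq0$ is diagonal. The same weights are used before and after switching.

**Assumption 2.** $\Lambda_i/d_i=\lambda>0$ at all non-reference buses.

Under Assumption 2, the closed form of Han and Hill reads

$$\|G\|_{\mathcal H_2}^2=J(L):=\frac\lambda2\left[\operatorname{Tr}(QL^{-1})+\operatorname{Tr}(M^{-1}W_2)\right].\tag{3}$$

It holds for every $L\succ0$, even if some line weights are negative. To see this, substitute $X=\frac\lambda2\operatorname{diag}(L^{-1},M^{-1})$ into the covariance equation

$$AX+XA^T+\lambda\operatorname{diag}(T_{\rm L}D_{\rm L}^{-1}T_{\rm L}^T,\,M^{-2}D_{\rm SF})=0.$$

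We write $J^0$, $\widehat J$ and $J^+$ for the values at $L^0$, $\widehat L$ and $L^+$. Frozen-flow monotonicity is the inequality $\widehat J\le J^0$.

## 4. Impact of the recomputed power flow on $\|G\|_{\mathcal H_2}$

Call an oriented cycle $C$ *driven* if $\Phi_C>0$. Let $\gamma_C\ge\gamma'_C$ be the two largest of the numbers $\max\{\delta_l,0\}$, $l\in C$, counted with multiplicity. The *cycle condition* is

$$2\gamma_C+\Phi_C<\pi\quad\text{for every driven cycle }C.\tag{4}$$

When it holds, define

$$\mu_C=\sqrt{\frac{\cos(\gamma_C+\Phi_C/2)\cos(\gamma'_C+\Phi_C/2)}{\cos\gamma_C\cos\gamma'_C}}\in(0,1),\qquad\mu=\min_{C\text{ driven}}\mu_C,$$

with $\mu=1$ if no cycle is driven. None of these quantities involves a susceptance.

### 4.1 Bounds of the synchronization performance metric

We treat a pair of lines, then a cycle, and then the whole grid.

**Lemma 1.** *Suppose that $b_1(\sin\alpha_1-\sin\gamma_1)=b_2(\sin\alpha_2-\sin\gamma_2)$ and $\alpha_1+\alpha_2\equiv\gamma_1+\gamma_2+\Phi\pmod{2\pi}$. Then*

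$$(b_1\cos\alpha_1+b_2\cos\alpha_2)^2=(b_1\cos\gamma_1-b_2\cos\gamma_2)^2+4b_1b_2\cos(\gamma_1+\tfrac\Phi2)\cos(\gamma_2+\tfrac\Phi2).\tag{5}$$

*Proof.* Put $w=b_1e^{\mathrm i\alpha_1}+b_2e^{-\mathrm i\alpha_2}$. The hypotheses give

$$\operatorname{Im}w=b_1\sin\gamma_1-b_2\sin\gamma_2,\qquad|w|^2=b_1^2+b_2^2+2b_1b_2\cos(\gamma_1+\gamma_2+\Phi).$$

Therefore

$$(\operatorname{Re}w)^2=(b_1\cos\gamma_1-b_2\cos\gamma_2)^2+2b_1b_2\left[\cos(\gamma_1+\gamma_2+\Phi)+\cos(\gamma_1-\gamma_2)\right],$$

which is (5). ∎

**Lemma 2.** *Let $C$ be a driven cycle with $2\gamma_C+\Phi_C<\pi$. Let $z_l>0$, $l\in C$, have sum $\Phi_C$, and let the real numbers $y_l$ have sum zero. Then*

$$\sum_{l\in C}\frac{\cos(\delta_l+z_l)-\mu_C\cos\delta_l}{\sin(\delta_l+z_l)-\sin\delta_l}\,y_l^2\ge0.\tag{6}$$

*Proof.* Put $h_l=z_l/2$ and $H=\Phi_C/2$, so that $\gamma_C+H<\pi/2$. Expanding about $\delta_l+h_l$ shows that the coefficient of $y_l^2$ is $\frac12K_{\delta_l}(h_l)$, where

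$$K_\delta(h)=(1-\mu_C)\cot h-(1+\mu_C)\tan(\delta+h).$$

For $0<h<H$, this decreases in $\delta\in(-\pi/2,\gamma_C]$. We may therefore raise one $\delta_l$ to $\gamma_C$ and all others to $\gamma'_C$. For $0\le\delta\le\gamma_C$, the function $hK_\delta(h)$ decreases on $(0,H)$, because $h\cot h$ decreases and $h\tan(\delta+h)$ increases.

We first show that

$$K_{\gamma_C}(h)+K_{\gamma'_C}(H-h)\ge0\qquad(0<h<H).\tag{7}$$

Set $(\gamma_1,t_1)=(\gamma_C,h)$ and $(\gamma_2,t_2)=(\gamma'_C,H-h)$. Put $\alpha_i=\gamma_i+2t_i$, $b_i=1/(\sin\alpha_i-\sin\gamma_i)>0$ and $c_i=b_i\cos\gamma_i$. The number

$$\sigma=b_1\cos\alpha_1+b_2\cos\alpha_2=\tfrac12\sum_{i=1}^2\left[\cot t_i-\tan(\gamma_i+t_i)\right]$$

is positive, since $\tan(\gamma_1+t_1)<\cot t_2$ and $\tan(\gamma_2+t_2)<\cot t_1$. Lemma 1 gives

$$\sigma^2=(c_1-c_2)^2+4\mu_C^2c_1c_2\ge\mu_C^2(c_1+c_2)^2.$$

The left side of (7) equals $2[\sigma-\mu_C(c_1+c_2)]$, so (7) holds.

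If no coefficient in (6) is negative, we are done. Otherwise let $K_{\delta_j}(h_j)=-k<0$, and put $\bar h=H-h_j=\sum_{l\ne j}h_l$. By (7) and monotonicity in $\delta$, we have $K_{\delta_l}(\bar h)\ge k$ for every $l\ne j$. Hence $K_{\delta_l}(h_l)\ge k\bar h/h_l$. The Cauchy–Schwarz inequality now gives

$$\sum_{l\ne j}K_{\delta_l}(h_l)y_l^2\ge k\bar h\sum_{l\ne j}\frac{y_l^2}{h_l}\ge k\Big(\sum_{l\ne j}y_l\Big)^2=ky_j^2.\qquad∎$$

Call an equilibrium $u$ of the switched grid *regular* if $|\delta_l+\alpha_l|<\pi$ for every line. This permits $|\alpha_l|>\pi/2$.

**Theorem 1 (persistence and Jacobian bound).** *Let Assumption 1 and (4) hold. For all positive susceptances, the switched grid has exactly one regular equilibrium. It is stable, with*

$$L^+\succeq\mu\widehat L\succeq\mu L^0.\tag{8}$$

*As the new susceptances are scaled up from zero, it is reached from $\theta^0$ along a continuous branch of stable equilibria. Under Assumption 2, $J^+\le\widehat J/\mu\le J^0/\mu$.*

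*Proof.* **Step 1: an a priori bound.** Choose $\eta>0$ such that all numbers $2|\delta_l|$, and all numbers $2\gamma_C+\Phi_C$ for driven $C$, are at most $\pi-2\eta$. Suppose that $u$ is a vector for which some circulation has the sign of $z_l$ on every line. We claim that

$$|2\delta_l+z_l|\le\pi-2\eta\quad\text{for all }l.\tag{9}$$

This is clear if $z_l=0$. Otherwise orient $l$ so that $z_l>0$. By flow decomposition, $l$ lies on a cycle $C$ along which all $z$ are positive. Then (2) gives $0<z_l\le\Phi_C$. Hence $2\delta_l<2\delta_l+z_l\le2\gamma_C+\Phi_C$, which proves (9).

The function

$$F_l(z)=\sin(\delta_l+z)-\sin\delta_l=2\cos(\delta_l+z/2)\sin(z/2)$$

has the sign of $z$ whenever $|2\delta_l+z|<\pi$. So every regular equilibrium satisfies (9).

**Step 2: existence.** Let $\widetilde F_l$ agree with $F_l$ on the interval $|2\delta_l+z|\le\pi-\eta$, and extend it continuously by constants. It has the sign of $z$ everywhere, and its primitive tends to $+\infty$ in both directions. Since $\mathcal G$ is connected, the function

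$$u\mapsto\sum_lb_l\int_0^{z_l}\widetilde F_l(z)\,dz$$

has a minimizer. There the numbers $b_l\widetilde F_l(z_l)$ form a circulation with the signs of $z_l$. By (9), $\widetilde F_l(z_l)=F_l(z_l)$, so the minimizer is a regular equilibrium.

**Step 3: the matrix bound.** Take any regular equilibrium, and orient the lines so that $z_l\ge0$. Write $g_l=\sum_{C\ni l}w_C$, with weights $w_C>0$ on directed cycles. These cycles are driven, by (2).

Fix $x$ and put $y_l=a_l^Tx$. Lines with $z_l=0$ contribute nonnegatively to $x^T(L^+-\mu\widehat L)x$. On the other lines $b_l=g_l/F_l(z_l)$. Thus

$$x^T(L^+-\mu\widehat L)x\ge\sum_Cw_C\sum_{l\in C}\frac{\cos\alpha_l-\mu\cos\delta_l}{\sin\alpha_l-\sin\delta_l}\,y_l^2.$$

The $y_l$ sum to zero on each cycle, and $\mu\le\mu_C$. Each inner sum is therefore nonnegative by Lemma 2. This proves (8), and (3) gives the bound on $J^+$.

**Step 4: uniqueness and continuation.** Multiply the new susceptances by $\tau\in(0,1]$. All regular equilibria lie in the compact set (9) and have nonsingular Jacobians. By compactness and the implicit function theorem, their number is finite and locally constant in $\tau$, hence constant.

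Consider a limit point of regular equilibria as $\tau\to0$. It satisfies (9) and gives a circulation on $\mathcal E$ alone. Every cycle in $\mathcal E$ has $\Phi_C=0$, so flow decomposition and (2) force $z_l=0$ on $\mathcal E$. Thus the limit point is $u=0$. Since $L^0\succ0$, there is only one solution near $u=0$ for small $\tau$. The number of regular equilibria is therefore one, and they form a continuous branch starting at $0$. ∎

**Remark 1.** Cycle flows are a familiar description of flow changes (Schäfer et al., 2022). Step 3 uses the decomposition to divide the *susceptances* among the cycles, so that the Jacobian splits as well. A negative line weight is then compensated within each cycle. Without Assumption 2, the ratio of the squared norms after and before switching is at most $\mu^{-1}\max_i(\Lambda_i/d_i)/\min_i(\Lambda_i/d_i)$, because the norm is monotone in each $\Lambda_i$.

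From now on, $J^+$ refers to the regular equilibrium.

### 4.2 Sharpness of the bounds

**Theorem 2 (necessity of the cycle condition).** *Fix $\mathcal G$, $\mathcal E_{\rm on}$ and angles satisfying Assumption 1. If some cycle has $0<\Phi_C<\pi<2\gamma_C+\Phi_C$, then there are positive susceptances for which the switched grid has no stable equilibrium at all.*

*Proof.* Here $\gamma_C>0$, so $C$ contains an old line $e$ with $\delta_e=\gamma_C$. It also contains a new line $f$. Put $b_e=1$ and $b_f=\cos\gamma_C$. Give the other lines of $C$ susceptance $\beta$, and all lines outside $C$ susceptance $1/\beta$.

Suppose that stable equilibria exist along a sequence $\beta\to\infty$. Pass to a subsequence on which all angles converge modulo $2\pi$. Outside $C$ we have $|g_l|\le2/\beta$, so the values of $g$ along $C$ differ by $O(1/\beta)$. They are bounded because $|g_f|\le1$.

For $l\in C\setminus\{e,f\}$ it follows that $\sin\alpha_l\to\sin\delta_l$. Thus $\alpha_l$ tends to $\delta_l$ or to $\pi-\delta_l$. Let $x$ be the indicator of one arc of $C\setminus\{l,f\}$, shifted by a constant to vanish at the reference. Then

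$$0<x^TL^+x=\beta\cos\alpha_l+O(1),$$

which excludes the second limit.

By (2), the limits of $\alpha_e$ and $\alpha_f$ therefore satisfy the hypotheses of Lemma 1 with $\gamma_1=\gamma_C$, $\gamma_2=0$ and $\Phi=\Phi_C$. The right side of (5) is then

$$4\cos\gamma_C\cos(\gamma_C+\Phi_C/2)\cos(\Phi_C/2)<0,$$

while the left side is a square. This is a contradiction. ∎

**Theorem 3 (exact worst-case growth).** *Let Assumptions 1 and 2 hold.*

*(a) Fix a topology and angles satisfying (4). Suppose that $\mu=\mu_C$ for a driven cycle with at least two lines, old or new, having $\delta_l\ge0$. Then, for any fixed $Q$ and $W_2$, the supremum of $J^+/\widehat J$ over all susceptances is $1/\mu$.*

*(b) Let $\gamma>0$ and $\varphi_1,\dots,\varphi_k>0$, and suppose that $\Phi=\sum_i\varphi_i$ satisfies $2\gamma+\Phi<\pi$. Over all grids with $|\delta_l|\le\gamma$ and $k$ new lines with these standing angles,*

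$$\sup\frac{J^+}{J^0}=\frac{\cos\gamma}{\cos(\gamma+\Phi/2)}.\tag{10}$$

*Proof.* The upper bounds follow from Theorem 1. For (b) we also use $\gamma_C\le\gamma$ and $\Phi_C\le\Phi$, and the fact that $\cos(\gamma+\Phi/2)/\cos\gamma$ decreases in both arguments.

(a) Choose distinct lines $e,e'\in C$ with $\delta_e=\gamma_C$ and $\delta_{e'}=\gamma'_C$. Extend $C\setminus\{e\}$ to a spanning tree of $\mathcal G^+$ and delete $e'$. This leaves a forest $\mathcal F$ with two trees. Let $x$ be the indicator of the tree that avoids the reference. For $0<\varepsilon\le1$, set

$$b_l=\begin{cases}1/\varepsilon,&l\in\mathcal F,\\ \varepsilon/\cos\delta_l,&l\in\{e,e'\},\\ \varepsilon^2,&l\text{ any other line between the two trees},\\ 1,&\text{otherwise}.\end{cases}$$

Each $l\in\mathcal F$ is the only forest line in some cut, so $g_l=O(1)$ and $F_l(z_l)\to0$ as $\varepsilon\to0$. By (9), in which $\eta$ does not depend on $\varepsilon$, we get $z_l\to0$. Hence $z_e+z_{e'}\to\Phi_C$. Conservation across the cut between the trees gives $g_e-g_{e'}=O(\varepsilon^2)$.

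Every limit point of $(\alpha_e,\alpha_{e'})$ thus satisfies Lemma 1 with $b_i=1/\cos\gamma_i$. Since $L^+\succ0$, it follows that $x^TL^+x/\varepsilon\to2\mu$. The Cauchy–Schwarz inequality gives $(L^+)^{-1}\succeq xx^T/(x^TL^+x)$, so

$$\liminf_{\varepsilon\to0}\varepsilon J^+\ge\frac{\lambda\,x^TQx}{4\mu}.$$

Next let $N$ be the sum of $\cos\delta_l\,a_la_l^T$ over the lines with both ends in the same tree. Its kernel is spanned by $x$. With $N'=a_ea_e^T+a_{e'}a_{e'}^T$, we have $\widehat L\succeq N+\varepsilon N'$. Block inversion gives

$$\varepsilon(N+\varepsilon N')^{-1}\to\frac{xx^T}{x^TN'x}=\frac{xx^T}2.$$

Hence $\limsup\varepsilon\widehat J\le\lambda\,x^TQx/4$, which proves (a).

(b) Take a bus $o$ at angle $0$, a bus $w$ at angle $\gamma$, and buses $v_0,\dots,v_k$ with $v_i$ at angle $2\gamma+\varphi_1+\dots+\varphi_i$. The old lines are $e=(v_0,w)$, $e'=(w,o)$, and a separate path from $o$ to each $v_i$ along which the angle rises in steps of at most $\gamma$. The new lines are $(v_i,v_{i-1})$. Generator buses may be attached as leaves.

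The cycle $o\to v_k\to\dots\to v_0\to w\to o$ has $\Phi_C=\Phi$ and $\gamma_C=\gamma'_C=\gamma$. In the construction of (a), one tree is $\{w\}$, and the remaining buses are connected by old lines. So $N$ may be restricted to old lines, and the estimate for $\widehat J$ holds for $J^0$ as well. ∎

**Remark 2.** Bounding each line weight separately gives only $\cos\gamma/\cos(\gamma+\Phi)$, for $\gamma+\Phi<\pi/2$. Formula (10) shows that exactly half of the standing angle counts.

### 4.3 The critical angle of a graph

Reinforcing a line, that is, raising its susceptance, amounts to switching on a parallel copy. The standing angle of the copy is the angle of the line.

**Theorem 4 (critical angle).** *Let the longest cycle of $\mathcal G$ have length $\chi\ge3$, let $k\ge1$, and put*

$$\gamma^*=\frac{\pi}{\min\{k+2,\ \lfloor\chi/2\rfloor+1\}}.$$

*If all line angles are smaller than $\gamma^*$ in magnitude, then reinforcing at most $k$ lines, by any amounts, leaves a stable equilibrium. If $\gamma^*<\gamma<\pi/2$, then $\mathcal G$ admits susceptances, an equilibrium with $|\delta_l|\le\gamma$, and a reinforcement of at most $k$ lines that leaves no stable equilibrium.*

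*Proof.* Let $\gamma=\max_l|\delta_l|<\gamma^*$. Always $2\gamma_C+\Phi_C\le(k+2)\gamma$, so (4) holds if $\gamma<\pi/(k+2)$.

Otherwise $\gamma<\pi/(\lfloor\chi/2\rfloor+1)$, and so $\chi\gamma<2\pi$. A cycle of $\mathcal G^+$ has at most $\chi$ lines. Its pre-switching angles $\delta_l+\varphi_l$ sum to a multiple of $2\pi$, hence to zero. The number $\gamma_C+\Phi_C$ is the sum of some of these angles, and also minus the sum of the others. It is therefore at most $\lfloor\chi/2\rfloor\gamma$, and (4) follows. In both cases Theorem 1 applies.

For the converse, $\gamma^*<\pi/2$ implies $j=\min\{k,\lfloor\chi/2\rfloor-1\}\ge1$, and $\gamma^*=\pi/(j+2)$. Decreasing $\gamma$ if necessary, assume $j\gamma<\pi<(j+2)\gamma$. Give angle $\gamma$ to $j+1$ pairwise nonconsecutive buses of a longest cycle, and angle $0$ to every other bus of $\mathcal G$. Along the cycle, $j+1$ lines have angle $+\gamma$. Reinforce $j$ of them. The cycle through their copies has $\Phi_C=j\gamma$ and $\gamma_C=\gamma$, so Theorem 2 applies. ∎

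**Remark 3.** Reinforcing one line can destroy the synchronous state, as in Witthaut and Timme (2012), only if some line already operates at $60^\circ$ or more. For two and three lines the critical angles are $45^\circ$ and $36^\circ$, provided $\chi\ge6$ and $\chi\ge8$, respectively.

## 5. Sensitivity-based transmission switching

### 5.1 Sensitivity Analysis

We now ask when a weak new line $f$ is certain to help. Let its standing angle satisfy $|\varphi|<\pi/2$. Write $L=L^0$, $\gamma=\max_l|\delta_l|$ and

$$v_l=-a_l^TL^{-1}a_f,\qquad I_l=b_l\cos\delta_l\,v_l,\qquad q_l=a_l^TL^{-1}QL^{-1}a_l.$$

Let $\kappa$ be the ratio of the largest to the smallest eigenvalue of $QL^{-1}$. The *energy weights* $Q=L^0$ have $\kappa=1$.

**Proposition 1 (true sensitivity).** *Under Assumptions 1 and 2, along the branch through $\theta^0$,*

$$\frac{dJ}{db_f}\Big|_{b_f=0}=-\frac\lambda2\Big[q_f\cos\varphi-\sin\varphi\sum_{l\in\mathcal E}I_lq_l\tan\delta_l\Big].\tag{11}$$

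*This is negative if $\kappa n\tan\gamma\tan|\varphi|<2$. Conversely, let $\gamma,\varphi\in(0,\pi/2)$, $r=\lceil2+\varphi/\gamma\rceil$ and $n\ge r+3$. If $(n-r-1)\tan\gamma\tan\varphi>2$, then (11) is positive for some $n$-bus grid with energy weights.*

*Proof.* Differentiating the equilibrium equation gives $du/db_f=-\sin\varphi\,L^{-1}a_f$. Hence

$$\frac{dL^+}{db_f}=\cos\varphi\,a_fa_f^T-\sin\varphi\sum_{l\in\mathcal E}I_l\tan\delta_l\,a_la_l^T,$$

and (11) follows from (3).

Put $R_l=a_l^TL^{-1}a_l$. The ratios $q_l/R_l$ lie between the extreme eigenvalues of $QL^{-1}$. For the sign it therefore suffices to prove

$$\sum_{l\in\mathcal E}|I_l|R_l\le\frac n2R_f.\tag{12}$$

Orient the old lines so that $v_l\ge0$. Then $I$ is an acyclic unit flow between the ends of $f$. It is a convex combination of paths, and $\sum v_l=R_f$ on each of them. In particular $v_l\le R_f$, so $S=\sum_lI_la_la_l^T$ satisfies $S\preceq R_fL$.

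If $a_f^Tx=0$, the numbers $y_l=a_l^Tx$ sum to zero on each path. On each path, therefore,

$$\sum y_l^2\le\frac12\Big(\sum|y_l|\Big)^2\le\frac{R_f}2\sum\frac{y_l^2}{v_l}.$$

Averaging over the paths gives $x^TSx\le\frac12R_f\,x^TLx$. So $L^{-1}S$ has $n-2$ eigenvalues at most $R_f/2$, and its remaining eigenvalue is at most $R_f$. Its trace is the left side of (12), which proves (12).

For the converse, join a bus $t$ to a bus $o$ by $m=n-r-2$ paths of two lines each. Give each of these lines $\delta_l=\gamma$ and $b_l\cos\gamma=1$. Join $o$ to a bus $s$ by a path of $r$ lines of susceptance $\beta$, along which the angle rises by $2\gamma+\varphi$ in equal steps. Then $f=(s,t)$ has standing angle $\varphi$.

The first $2m$ lines carry $I_l=1/m$. They form a block with $m+2$ buses, so by Foster's theorem their effective resistances sum to $m+1$. As $\beta\to\infty$, the other lines contribute nothing and $R_f\to2/m$. With $Q=L$, the bracket in (11) tends to

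$$\frac{\cos\varphi}m\left[2-(m+1)\tan\gamma\tan\varphi\right]<0.\qquad∎$$

**Remark 4.** The first term of (11) is the sensitivity of Han and Hill. The first-order change of the Jacobian is the one used by Coletta and Jacquod (2016). The addition here is the bound (12) and its sharpness. For energy weights and $|\varphi|\le\gamma$, the largest angle that guarantees the sign is $(1+o(1))\sqrt{2/n}$.

### 5.2 Transmission Switching Approach

Although the sign can fail in large grids, frozen-flow design has a guarantee independent of size. Consider choosing $n_{\rm on}$ candidate lines to minimize $J^+$. Let $\gamma=\max_l|\delta_l|$, and let $\Phi$ be the sum of the $n_{\rm on}$ largest values $|\varphi_f|$ among the candidates.

**Corollary 1.** *Let Assumptions 1 and 2 hold, and let $2\gamma+\Phi<\pi$. Every choice has a stable regular equilibrium. A choice that minimizes $\widehat J$ within a factor $\rho$ minimizes $J^+$ within the factor $\rho/\cos(\gamma+\Phi/2)$.*

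*Proof.* Condition (4) holds for every choice. Also $L^+\preceq\sum_lb_la_la_l^T\preceq\widehat L/\cos\gamma$. Together with Theorem 1, this gives

$$\widehat J\cos\gamma\le J^+\le\frac{\widehat J\cos\gamma}{\cos(\gamma+\Phi/2)}.$$

Apply the upper bound to the chosen set and the lower bound to a minimizer of $J^+$. ∎

## 6. Numerical Examples

The following values are evaluated from the formulas above.

| $\gamma$ | $\Phi$ | Exact worst case of $J^+/J^0$ | Line-by-line bound |
|---|---|---|---|
| $20^\circ$ | $20^\circ$ | 1.085 | 1.227 |
| $30^\circ$ | $30^\circ$ | 1.225 | 1.732 |
| $30^\circ$ | $60^\circ$ | 1.732 | none |
| $45^\circ$ | $45^\circ$ | 1.848 | none |

For $\gamma=\varphi=10^\circ$ and energy weights, the sensitivity is negative in every grid with at most 64 buses. It is positive in a grid with 69 buses.

The $60^\circ$ threshold already appears in a four-bus ring. Let a source feed a sink through two paths of two lines each, with susceptances $(2,2)$ and $(1,1)$. When all four angles equal $\gamma$, the transfer is $3\sin\gamma$. Now raise one unit susceptance to $\beta>1$.

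Stability requires the weights at each middle bus to have a positive sum. This forces equal angles $x$ on the first path, and an angle of magnitude at most $\arcsin(1/\beta)$ on the reinforced line. The transfer is then at most

$$2\sin x+\sin2x+\arcsin(1/\beta)\le3\sin60^\circ+\arcsin(1/\beta).$$

For $\gamma=65^\circ$ and $\beta=10$, this bound is below $2.70$, while the required transfer exceeds $2.71$. No stable equilibrium remains. For $\gamma<60^\circ$, Theorem 4 provides one for every $\beta$.

## 7. Conclusion

In the lossless constant-voltage model, the angles measured before switching limit the harm that closing lines can do. The condition $2\gamma+\Phi<\pi$ preserves a stable equilibrium, and under a uniform disturbance-to-damping ratio the factor $\cos\gamma/\cos(\gamma+\Phi/2)$ is the exact worst case for the squared $\mathcal H_2$ norm.

These results concern equilibria and their linearizations. They do not show that the transient caused by an abrupt closure converges to the new equilibrium. The extremal grids also have widely spread susceptances, so better bounds may hold when that spread is limited. Line losses, voltage dynamics and the opening of lines remain to be studied.

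## References

Ahuja, R.K., Magnanti, T.L., and Orlin, J.B. (1993). *Network Flows*. Prentice Hall.

Arches, J., Fleurantin, E., Holzer, M., Sood, S., and Uddin, S. (2026). Predicting the occurrence of Braess paradox in the synchronization threshold of coupled oscillator systems. arXiv:2608.03594.

Bačić, I., Hartmann, C., Böttcher, P.C., Gross, D., Benigni, A., and Witthaut, D. (2026). Linear approximations provide rigorous conditions for phase locking in oscillator networks and power grids. arXiv:2610.24595.

Bergen, A.R. and Hill, D.J. (1981). A structure preserving model for power system stability analysis. *IEEE Trans. Power Apparatus and Systems*, 100, 25–35.

Coletta, T. and Jacquod, P. (2016). Linear stability and the Braess paradox in coupled-oscillator networks and electric power grids. *Phys. Rev. E*, 93, 032222.

Dörfler, F., Chertkov, M., and Bullo, F. (2013). Synchronization in complex oscillator networks and smart grids. *Proc. Natl. Acad. Sci. USA*, 110, 2005–2010.

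Han, T. and Hill, D.J. (2020). $\mathcal H_2$-norm transmission switching to improve synchronism of low-inertia power grids. arXiv:2001.00787.

Jafarpour, S. and Bullo, F. (2019). Synchronization of Kuramoto oscillators via cutset projections. *IEEE Trans. Automatic Control*, 64, 2830–2844.

Schäfer, B. et al. (2022). Understanding Braess' paradox in power grids. arXiv:2209.13278.

Wang, Z., Xi, K., Cheng, A., Lin, H.X., Ran, A.C.M., van Schuppen, J.H., and Zhang, C. (2021). Synchronization of power systems under stochastic disturbances. arXiv:2108.04667.

Witthaut, D. and Timme, M. (2012). Braess's paradox in oscillator networks, desynchronization and power outage. *New J. Phys.*, 14, 083036.
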